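# ON THE FASTEST POSSIBLE RATE IN THE GLIVENKO–CANTELLI THEOREM FOR STATIONARY MIXING SEQUENCES

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Let $(X_i)_{i\in\mathbb Z}$ be a strictly stationary sequence in $\mathbb R^p$ with marginal distribution function $F$, and put

$$F_n(x)=n^{-1}\sum_{i=1}^n 1_{[X_i\le x]},\qquad D_n=\sup_{x\in\mathbb R^p}|F_n(x)-F(x)|.$$

For independent uniform variables, $D_n$ has order $n^{-1/2}$. For a suitable irrational rotation of the circle, it is $O(n^{-1}\log n)$. Dependence can therefore speed up the convergence, and we ask how much of this gain is compatible with mixing.

The literature concerns mostly upper bounds and limit laws. Sarda and Vieu [16] obtained almost sure rates under $\varphi$-mixing, and Rahmania [13] under absolute regularity and $\alpha$-mixing. Later work includes rates (Yu [19], Zähle [20]), weak convergence (Doukhan, Massart and Rio [6], Rio [14], Dedecker, Kroll, Merlevède and Wendler [4]) and strong approximation (Dedecker, Merlevède and Rio [5]). A limit law bounds $D_n$ from below when the limit is nondegenerate, but these theorems prescribe a rate of mixing.

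Without a rate, sums can fluctuate less than $\sqrt n$, as the theory of mixing Gaussian sequences shows (Ibragimov and Solev [9], Ibragimov and Rozanov [8]). The closest general result known to us is Bradley's work [1] on the dissipation of real $\alpha$-mixing sums.

We determine the fastest rate allowed by each of the two conditions of [13], when no rate of mixing is prescribed. Under absolute regularity, and with one continuous marginal, it is $(n\log n)^{-1/2}$, up to a power of $\log\log n$. Under $\alpha$-mixing the exponent $1/2$ still cannot be improved, but every rate $n^{-1/2-o(1)}$ is attained. The two conditions thus give different answers, already for uniform variables on $[0,1]$.

**2. Results.** We use the following assumptions.

(H1) (a) The sequence is absolutely regular: $\beta(k)\to0$. Here $\beta(k)$ is the total variation distance between the law of $((X_i)_{i\le0},(X_i)_{i\ge k})$ and the product of its two marginals.

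(b) The sequence is $\alpha$-mixing: $\alpha(k)\to0$. Here $\alpha(k)=\sup|P(A\cap B)-P(A)P(B)|$, over $A\in\sigma(X_i,i\le0)$ and $B\in\sigma(X_i,i\ge k)$.

(H2) At least one coordinate of $X_0$ has a continuous distribution function.

**Theorem 1.** *Under (H1a) and (H2),*

$$\sqrt{n\log n}\,(\log\log n)^2\,D_n\longrightarrow\infty\quad\text{in probability.}\tag{2.1}$$

**Theorem 2.** *For every $p$ there is a strictly stationary sequence satisfying (H1a), with $X_0$ uniform on $[0,1]^p$, such that*

$$ED_n=O\big((n\log n)^{-1/2}(\log\log n)^{p+2}\big).\tag{2.2}$$

**Theorem 3.** *(i) Under (H1b) and (H2), $n^{1/2+\delta}D_n\to\infty$ in probability for every $\delta>0$.*

*(ii) For every $p$ and every positive sequence $\eta_n\to0$ there is a strictly stationary sequence satisfying (H1b), with $X_0$ uniform on $[0,1]^p$, such that $ED_n=o(n^{-1/2-\eta_n})$.*

Theorem 1 is the main result. It also limits the almost sure rates that any absolutely regular sequence satisfying (H2) can have. We do not determine the exact power of $\log\log n$. Theorem 3(i) is close to [1], and is included only to complete the comparison.

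**3. Proofs.** For theorem 1 we divide the space into slightly more than $\log n$ cells and follow the entropy power of the vector of cell counts. It is almost superadditive when two adjacent time intervals are joined. The errors at the different scales largely cancel, because absolute regularity controls all the scales around one site at once.

Assume (H1a) and (H2), and let $n\to\infty$. Fix $\varepsilon>0$ and $k$ with $\beta(k)<\varepsilon$. Constants $C$ may depend on $k$ and on the process, but not on $n$. Put $\Lambda=\log n\,(\log\log n)^{7/2}$, define the integer $L$ by $\Lambda\le n2^{-L}<2\Lambda$, and let

$$M=\lfloor n2^{-L}\rfloor-3L,\qquad R=4M,\qquad \ell_j=(M+3j)2^j,\qquad b=\sqrt R\log R.$$

Then $\ell_j\le R2^j$ for $j\le L+1$, and

$$M2^L\sim n,\qquad \ell_L\le n\le\ell_{L+1},\qquad L\log R+b\sqrt{L\log R}=o(R).\tag{3.1}$$

Cut the axis given by (H2) into $R$ intervals of probability $1/R$, and let $\xi_i\in\{1,\dots,R\}$ be the label of the interval corresponding to $X_i$. Let $g_i$ be independent standard Gaussian vectors of $\mathbb R^R$, independent of the $X_i$. Put $\sigma^2=s^2/M$, where the constant $s\in(0,1)$ is chosen in Lemma 4, and

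$$Y(y,z)=\sum_{y<i\le z}\Big\{(1_{[\xi_i=r]}-R^{-1})_{r\le R}+\sigma g_i\Big\}.$$

Let $\mu_j$ be the law of $Y(0,m)$ with $m$ uniform on $\{1,\dots,\ell_j\}$, and let $\mu$ be the average of $\mu_0,\dots,\mu_L$. Denote by $q$ the density of $(\mu+\mu*\mu)/2$, and set

$$h=-\log q,\qquad N=e^{2h/R},\qquad \Delta(u,v)=h(u+v)-\tfrac R2\log\big(N(u)+N(v)\big).$$

We write $\langle t\rangle$ for $t$ truncated to $[-b,b]$.

Since $q$ has integral one, the set $\{h\le t\}$ has volume at most $e^t$. For the same reason, if $W$ has density at most $Kq$ and $G$ is independent of $W$, then

$$P\big(h(W+G)<h(W)-\lambda\big)\le Ke^{-\lambda}.\tag{3.2}$$

We need four lemmas. The first follows the rearrangement approach to the entropy power inequality, due to Szarek and Voiculescu [18].

**Lemma 1.** *Fix $C_0,D\ge1$. Let $(U,A)$ and $(V,A')$ be independent pairs, each made of a random vector and an event. Suppose that $P(U\in du,A)$ and $P(V\in du,A')$ are at most $R^{C_0}q(u)\,du$. For large $n$,*

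$$P\big(A\cap A',\ \Delta(U,V)<-b\big)\le R^{-D},\qquad E\big[1_{A\cap A'}\langle\Delta(U,V)\rangle\big]\ge-C\log R.$$

*Proof.* As $q\le(2\pi\sigma^2)^{-R/2}$, we have $h\ge-R^3$. Treating separately the cube $[-n^2,n^2]^R$ and its complement gives $\int_{h>R^3}q\le e^{-R}$.

Split $A$ according to the value $r$ of $\lfloor h(U)\rfloor$. Discard the pieces with $r>R^3$ and those of probability less than $R^{-D-4}$. Their total probability is $O(R^{-D-1})$. Given any other piece, $U$ has density at most $e^{\lambda-r}$, where $\lambda=(C_0+D+4)\log R$. Split $A'$ in the same way, with an index $r'$, and condition on a pair of retained pieces.

The event $\Delta\le t$ now forces $U+V$ into a set of volume at most $e^{t+1}(e^{2r/R}+e^{2r'/R})^{R/2}$. By the Riesz rearrangement inequality and the bathtub principle [10, Theorems 3.7 and 1.14], its probability can only increase if this set becomes a centred ball and $U,V$ become uniform on centred balls of volumes $e^{r-\lambda},e^{r'-\lambda}$. Hence $\Delta+\lambda+1$ stochastically dominates

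$$\Delta^*=\tfrac R2\log(1+\zeta),\qquad \zeta=|\gamma U^*+\gamma'V^*|^2-1,$$

where $U^*,V^*$ are independent and uniform on the unit ball, and $\gamma^2+\gamma'^2=1$.

We have $E\zeta=-2/(R+2)$ and $P(|\zeta|>t)\le Ce^{-cRt^2}$. Outside an event of probability $Ce^{-c\log^2R}$, we therefore have $|\Delta^*|\le b/2$ and $\Delta^*\ge R(\zeta-\zeta^2)/2$. In particular $E\langle\Delta^*\rangle\ge-C$. Both assertions follow. ∎

Let $\pi(a,a')$ be the probability of the observed word $(\xi_i)_{a<i\le a'}$, and put

$$r(a,y,a')=\frac{\pi(a,a')}{\pi(a,y)\,\pi(y,a')}.$$

A site $y$ is *$m$-good* if $r(y-m',y,y+m')\le R^{k+2}$ for $1\le m'\le m$. Let $\Gamma$ be the set of sites that are $m$-good for all $m$. A site $x$ is *safe* if every interval $(a,a']$ with $a\le x\le a'$ has at least three quarters of its sites in $\Gamma$.

Let $Q_y$ be the law under which $(\xi_i)_{i\le y}$ and $(\xi_i)_{i>y}$ keep their laws but are independent. The noise $(g_i)$ is left unchanged.

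**Lemma 2.** *(a) For large $n$, $P(0\notin\Gamma)\le\varepsilon$ and $P(0\text{ is not safe})\le8\varepsilon$.*

*(b) If $A$ depends on the labels in $(y-m,y+m]$, then $P(A,\ y\text{ is }m\text{-good})\le R^{k+2}Q_y(A)$.*

*(c) Cut an interval of length at most $m$ at four or fewer given sites. Let $A$ be an event concerning the increments $Y$ over the pieces, and let $P^\otimes$ make these increments independent. For $T\ge1$,*

$$P(A,\text{ all the cuts are }m\text{-good})\le4R^{k+2}/T+T^4P^\otimes(A).$$

*Proof.* Under $Q_0$, $r(-m,0,m)$ is a nonnegative martingale of mean one. So the event $B=\{0\notin\Gamma\}$ has $Q_0(B)\le R^{-k-2}$.

For a word $w$ of length $k$, let $\theta(w)$ be the conditional probability that $(\xi_1,\dots,\xi_k)=w$, given $(\xi_i)_{i>k}$. Let $H$ be the sum of $\theta(w)$ over the words whose insertion at the sites $1,\dots,k$ produces a sequence in $B$. Then $H$ does not depend on these $k$ labels, and $E_{Q_0}H=Q_0(B)$. Hence

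$$P(H\ge R^{-k-1})\le\beta(k)+1/R.$$

On $B$ we have $H\ge\theta(\xi_1,\dots,\xi_k)$, and the latter is less than $R^{-k-1}$ with probability at most $1/R$. Thus $P(B)\le\beta(k)+2/R$. The maximal ergodic inequality, applied on each side of $0$, completes (a).

Part (b) holds by definition. For (c), call the interval $(y_0,a']$ and the cuts $y_1<y_2<\cdots$. By (b) and Markov's inequality, the probability that $y_i$ is $m$-good and $r(y_{i-1},y_i,a')>T$ is at most $R^{k+2}/T$. When none of these ratios exceeds $T$, the probability of the whole word is at most $T^4$ times the product of the probabilities of its pieces. ∎

In an interval of $2^j$ sites, define a *local choice* as follows. If the interval has $\nu$ sites that are $\lfloor2^{j-1}\rfloor$-good, give each of them probability $\min(1/\nu,2^{1-j})$. Spread the remaining mass uniformly over the interval. No site receives more than $3\cdot2^{-j}$, and a unit shift of the interval changes this law by at most $C2^{-j}$ in total variation. Put

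$$I_j^-(x)=(x-2^j-\ell_j,\ x-2^j],\qquad I_j^+(x)=(x+2^j,\ x+2^j+\ell_j].$$

Let $U_j^\pm(x)=Y(y,z)$, where $y$ and $z$ are local choices among the first and the last $2^j$ sites of $I_j^\pm(x)$. The four choices are independent given $\xi,g$. Define

$$d_j(x)=E\big[\langle\Delta(U_j^-(x),U_j^+(x))\rangle\ \big|\ \xi,g\big].$$

These processes are jointly stationary, with $|d_j|\le b$ and $|d_j(x+1)-d_j(x)|\le Cb2^{-j}$.

**Lemma 3.** *For fixed $\eta>0$, uniformly over deterministic sites $|x_j|\le\ell_{j+1}$,*

$$P\Big(\sum_{j<L}d_j(x_j)<-\eta R\Big)\le17\varepsilon+o(1).$$

*Proof.* Put $w_j(x)=d_j(x+x_j)-d_j(x)$. For $i>j$, stationarity gives

$$|Ew_j(0)w_i(0)|=\big|E\,d_j(0)\{w_i(-x_j)-w_i(0)\}\big|\le Cb^2\min(1,R2^{j-i}).$$

So $\|\sum_jw_j(0)\|_2\le Cb\sqrt{L\log R}=o(R)$, and we may take all $x_j=0$. We may also omit the boundedly many $j$ with $2^{j-2}<k$. The remaining sum does not involve $\xi_1,\dots,\xi_k$, so replacing $P$ by $Q_0$ costs at most $\varepsilon$.

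The variable $U_j^-(0)$ uses only the sites in $(-\ell_{j+1},-2^{j-1}]$. Let $A_j^-$ be the event that the conditional probability of the word on these sites, given the word on $(-2^{j-2},0]$, is at most $R^{k+4}$ times its unconditional probability. Define $A_j^+$ in the same way from $(2^{j-1},\ell_{j+1}]$ and $(0,2^{j-2}]$.

For $y\in(-2^{j-1},-2^{j-2}]$, the event $A_j^-$ fails with $Q_y$-probability at most $R^{-k-4}$. If $0$ is safe, at least half of these $y$ belong to $\Gamma$. Averaging Lemma 2(b) over $y$ gives

$$P(0\text{ is safe},\ A_j^-\text{ fails})\le2R^{-2}.$$

Hence all the $A_j^-$ hold with probability at least $1-8\varepsilon-o(1)$. This event concerns one side only, so the bound also holds under $Q_0$. The same applies to the $A_j^+$. It remains to study the sum of $d_j'=d_j(0)1_{A_j^-\cap A_j^+}$ under $Q_0$.

Let $\mathcal F_j$ be generated by the labels and the noise in $(-2^{j-2},2^{j-2}]$. Given $\mathcal F_j$, the two pairs $(U_j^\pm(0),A_j^\pm)$ are independent under $Q_0$, and

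$$Q_0\big(U_j^\pm(0)\in du,\ A_j^\pm\mid\mathcal F_j\big)\le R^{k+4}P(U_j^\pm(0)\in du)\le9R^{k+5}\mu_j(du).$$

Lemma 1 gives $E_{Q_0}[d_j'\mid\mathcal F_j]\ge-C\log R$. Moreover $d_j'$ is $\mathcal F_i$-measurable for $i\ge j+C\log R$. The differences $d_j'-E_{Q_0}[d_j'\mid\mathcal F_j]$ are thus orthogonal at distances greater than $C\log R$, and their sum has $L^2$ norm at most $Cb\sqrt{L\log R}$. We conclude by (3.1). ∎

The next lemma gives a gain, at the lowest scale, over the entropy power of the noise alone.

**Lemma 4.** *There are $s,c>0$, depending only on the process, such that with probability tending to one*

$$N(Y(y,z))\ge(1+c)\,2\pi e\sigma^2(z-y)\quad\text{for all }0\le y<z\le M\text{ with }z-y\ge M/2.$$

*Proof.* Choose $k_0$ with $\beta(k_0)<1/40$. Call $i$ *free* if the law of $X_i$ given $(X_l)_{l\le i-k_0}$ is within $1/4$ of the marginal law in total variation. This has probability greater than $0.9$. By the ergodic theorem, the event $B$ that $(0,M]$ contains at least $0.9M$ free sites has probability tending to one.

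Fix $y,z$ and a possible value $v$ of the vector of label counts in $(y,z]$. Its support $O$ has at most $R/4$ elements. Consider the product of $2\cdot1_{[\xi_i\in O]}$ over the free sites of $(y,z]$ in one residue class modulo $k_0$. By successive conditioning it has mean at most one. On $B$, some class contains at least $0.4M/k_0$ such sites. Hence, for some $c_1\in(0,1)$,

$$P(B,\text{ the count vector is }v)\le k_02^{-0.4M/k_0}\le e^{-3c_1R}.$$

Put $\tau^2=\sigma^2(z-y)\le s^2$. Except with probability exponentially small in $R$, the squared norm of the noise in $Y(y,z)$ lies between $(1-c_1)R\tau^2$ and $2R\tau^2$. In that range its density is at most $(2\pi e\tau^2)^{-R/2}e^{c_1R/2}$.

Two lattice points in a ball of radius $s\sqrt{2R}$ have squared distance at most $8s^2R$. Such a ball therefore contains at most $e^{8sR}(\sum_{m\in\mathbb Z}e^{-m^2/s})^R$ lattice points. We choose $s$ so small that this is at most $e^{c_1R}$.

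Restricted to the events just described, $Y(y,z)$ then has density at most $(2\pi e\tau^2)^{-R/2}e^{-3c_1R/2}$. This restricted law gives mass at most $e^{-c_1R/2}$ to the set $\{h\le\frac R2\log(2\pi e\tau^2)+c_1R\}$. Summing over $y,z$ proves the lemma with $1+c=e^{2c_1}$. ∎

**Proof of theorem 1.** *First step: a tree with good endpoints.* The root, at level $L$, is the interval $(0,\ell_L]$. A node of level $j+1$ is an interval $(x-\ell_{j+1}/2,\,x+\ell_{j+1}/2]$, and its children are $I_j^-(x)$ and $I_j^+(x)$. They leave a margin of $2^{j+1}$ sites at each end. There are $2^L$ leaves, each of length $M$.

The *windows* of level $j$ are the intervals $(i2^j,(i+1)2^j]$, and a node of level $j$ is a union of them. A window is *rich* if at least half of its sites are in $\Gamma$.

We work downwards, starting with $J(\text{root})=\text{root}$. At a node $I$ of level $j$, mark the first and the last rich windows of level $j$ in $J(I)$, if there are any. Call $I$ *live* if there are two distinct marked windows and at least three quarters of $I$ lies in $\Gamma$. Otherwise $I$ and its descendants are *dead*.

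For a live node, choose $y_I$ and $z_I$ uniformly among the $\ell_{j+1}$-good sites of the two marked windows, and put $Y_I=Y(y_I,z_I)$. All these choices are independent given $\xi,g$. For each child $I'$, let $J(I')$ be the part of $I'$ strictly between the two marked windows. Note that the marked windows depend only on $\xi$.

Consider a safe site of a leaf that lies in no marked window. All its windows are rich. By induction, every node containing it is live, and the site lies between the marked windows of that node. The marked windows contain at most $(L+1)2^{L+1}=o(n)$ sites in all. So, for a uniformly chosen leaf $I$ and $0<\eta<1/2$,

$$P\big(I\text{ is dead, or }z_I-y_I<(1-\eta)M\big)\le8\varepsilon/\eta+o(1).\tag{3.3}$$

*Second step: one node.* If $I$ has two live children $I^\pm$, put $\Delta_I=\Delta(Y_{I^-},Y_{I^+})$. Otherwise put $\Delta_I=0$. Take $\lambda=C\log R$ with $C$ large. We claim that, for each node $I$ of level $j+1$, with probability at least $1-R^{-2}$ either $I$ is dead or

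$$N(Y_I)\ge e^{2(\langle\Delta_I\rangle-\lambda)/R}\sum_{I'\text{ live child of }I}N(Y_{I'}).\tag{3.4}$$

With two live children, (3.4) holds unless

$$\Delta_I<-b\qquad\text{or}\qquad h(Y_I)<h(Y_{I^-}+Y_{I^+})-\lambda.\tag{3.5}$$

The four endpoints of the children are $\ell_{j+1}$-good, and cut $(y_I,z_I]$ into five pieces. Given $\xi,g$, any prescribed value of the six endpoints has probability at most $C2^{-6j}$. Apply Lemma 2(c), then sum over the first endpoint and over the five lengths, each at most $\ell_{j+1}$. This bounds the probability of (3.5) by

$$CR^6\big(R^{k+2}/T+T^4P^*\big),$$

where $P^*$ is its probability for five independent increments of law $\mu_{j+1}$. By Lemma 1 and (3.2), $P^*\le R^{-D}+CL^2e^{-\lambda}$. Take $T=R^{k+11}$, and then $D$ and $\lambda/\log R$ large enough. The case of one live child is the same, with three pieces and only (3.2).

*Third step: one branch.* Call a node *regular* if both children are live and the marked windows of each child are its first and last windows. We show that a uniformly chosen leaf has on average at most $C\log R$ live irregular ancestors.

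Let $f_j$ be the expected proportion of nodes of level $j$ that are live and whose first window is not marked. There are two possible reasons for this. The first is that the window is not in $J(I)$. Then the first window of the parent is not marked either, and this can affect only one live child of that parent. The second is that the window is not rich. Then the densities of $\Gamma$ in it and in $I$ differ by at least $1/4$. Writing $\rho(m)$ for the density of $\Gamma$ in $(0,m]$, we get

$$f_j\le\tfrac12f_{j+1}+16\,E\big(\rho(2^j)-\rho(\ell_j)\big)^2,\qquad f_{L+1}=0.$$

The difference $\rho(2^j)-\rho(\ell_j)$ is a linear filter of the stationary sequence $1_\Gamma$. Its transfer function at $t\in[-\pi,\pi]$ is bounded by $C\min(1,R2^j|t|,2^{-j}|t|^{-1})$. The squares of these bounds have sum over $j$ at most $C\log R$, so $\sum f_j\le C\log R$. The same holds for last windows.

Finally, the maximal dead subtrees are disjoint. The proportions of live nodes with a dead child therefore have sum at most $2$ over the levels. This proves the bound on irregular ancestors.

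Now let $I$ be regular, with level $j+1$ and centre $x_I$. In each of the four windows of its children, the local choice is uniform on the $\lfloor2^{j-1}\rfloor$-good sites. The actual choice is uniform on the subset of $\ell_{j+1}$-good sites, which fills at least half of the window. Hence

$$E\,1_{[I\text{ regular}]}\big|E[\langle\Delta_I\rangle\mid\xi,g]-d_j(x_I)\big|\le Cb\,\big\{P(0\text{ is }\lfloor2^{j-1}\rfloor\text{-good})-P(0\text{ is }\ell_{j+1}\text{-good})\big\}.$$

By telescoping, the terms in braces have sum at most $C\log R$.

Given $\xi,g$, the variables $\langle\Delta_I\rangle$ along a branch are independent and bounded by $b$. Summing over the ancestors $I$ of a uniformly chosen leaf, we thus obtain

$$E\,1_{[\text{the leaf is live}]}\Big|\sum_I\langle\Delta_I\rangle-\sum_Id_j(x_I)\Big|\le Cb(\sqrt L+\log R)=o(R).$$

For each fixed leaf, Lemma 3 applies to the second sum after a translation. As $L\lambda=o(R)$,

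$$P\Big(\text{the leaf is live and }\sum_I(\langle\Delta_I\rangle-\lambda)<-\eta R\Big)\le17\varepsilon+o(1).\tag{3.6}$$

*Fourth step: conclusion.* Fix $\eta<1/2$ such that $(1-\eta)^2e^{-2\eta}(1+c)>1+c/2$. This choice does not depend on $\varepsilon$. Call a leaf *useful* if it avoids the events in (3.3) and (3.6), satisfies the conclusion of Lemma 4, and has (3.4) at all its ancestors.

The expected proportion of leaves that are not useful is at most $25\varepsilon/\eta+o(1)$. So, with probability at least $1-25\varepsilon/\eta^2-o(1)$, at least $(1-\eta)2^L$ leaves are useful. In that case the root is live, and iterating (3.4) gives

$$N(Y_{\rm root})\ge(1+c/2)\,2\pi e\sigma^2n.\tag{3.7}$$

Fix $K$ and put $\theta_n=K(n\log n)^{-1/2}(\log\log n)^{-2}$. If $D_n\le\theta_n$, each centred label count in $(0,n]$ has modulus at most $2n\theta_n=o(\sigma\sqrt n)$. Apart from an event of probability $o(1)$, $Y(0,n)$ then belongs to the centred ball $\mathcal B$ of squared radius $(1+c/4)\sigma^2nR$. The volume of $\mathcal B$ is at most $\{(1+c/4)2\pi e\sigma^2n\}^{R/2}$.

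The endpoints $y,z$ of the root are $n$-good. For fixed $y,z$, the density of $Y(y,z)$ is at most $2(L+1)nq$, and (3.7) bounds the value of $q$ at $Y(y,z)$. When the three increments are independent, the condition $Y(0,n)\in\mathcal B$ confines $Y(y,z)$ to an independent translate of $\mathcal B$. Lemma 2(c) with $T=n^3$, summed over $y,z$, now gives

$$P\big((3.7),\ Y(0,n)\in\mathcal B\big)\le\frac{4R^{k+2}}n+2(L+1)n^{15}\Big(\frac{1+c/4}{1+c/2}\Big)^{R/2}\longrightarrow0,$$

because $R/\log n\to\infty$. Hence $\limsup P(D_n\le\theta_n)\le25\varepsilon/\eta^2$. Since $\varepsilon$ and $K$ are arbitrary, (2.1) follows. ∎

**Proof of theorem 2.** We give a construction that also serves for theorem 3(ii), and start the notation afresh. Let $\kappa$ and then $a_1$ be large constants, and put $A_m=a_m^\kappa$, $a_{m+1}=A_m^6$. The parameters are integers $2\le R_m\le a_m$. Put $\varepsilon_m=\log R_m/\log a_m$. When $m$ is fixed we drop it from $a,A,R,\varepsilon$.

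List the nonconstant tensor Walsh functions $e_1,e_2,\dots$ on $[0,1]^p$ by increasing total dyadic level, as in Roth's method [15]. Let $P_R$ be the orthogonal projection on $1,e_1,\dots,e_R$. There are $O(2^tt^{p-1})$ functions of total level at most $t$. The component of $1_{[0,x]}$ at levels $(j_1,\dots,j_p)$ has squared norm at most $2^{-\sum j_i}$. Hence

$$\|1_{[0,x]}-P_R1_{[0,x]}\|_2^2\le CR^{-1}(\log R)^{2p-2}.\tag{3.8}$$

For an interval $I$, put $W_I=\sum_{i\in I}(e_1,\dots,e_R)(X_i)$.

*First step: a Gaussian sequence.* Let $\tau_1=A^{-4}$ and $\tau_2=\tau_1/a$. Let $(Z_i)$ have $R$ independent centred stationary Gaussian coordinates, each with spectral density

$$f(t)=\Big(\frac{4\sin^2(t/2)+\tau_2^2}{4\sin^2(t/2)+\tau_1^2}\Big)^{\varepsilon}$$

with respect to $dt/2\pi$. We have $R^{-2}\le f\le1$ and $\int(1-f)\le C\tau_1$. Also $f(t)\le2R^{-2}$ for $|t|\le\tau_2$. The variance $v(l)$ of a sum of $l$ consecutive terms of one coordinate therefore satisfies

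$$0\le1-v(l)/l\le Cl\tau_1,\qquad v(l)\le2lR^{-2}+C/\tau_2.\tag{3.9}$$

We use three classical Gaussian computations (see [7], [8], [9]). Define $r_i\in(0,1)$ by $(1-r_i)^2=r_i\tau_i^2$.

(i) The Fourier coefficients of $\log f$ are $c_l=-\varepsilon(r_2^l-r_1^l)/l$ for $l\ge1$. By the strong Szegő formula, the mutual information between the past and the future of $Z$ is $\frac R2\sum lc_l^2\le CR\varepsilon^2\log a$.

(ii) We have $f=|\psi|^2$, where the outer function $\psi(z)$ is a positive multiple of $\{(1-r_2z)/(1-r_1z)\}^\varepsilon$. The maximal correlation between past and future is at most $\|\bar\psi/\psi-1\|_\infty\le2\pi\varepsilon$.

(iii) Let $T_l$ denote the Toeplitz matrix of order $l$. The mutual information between $l$ consecutive terms of $Z$ and all the others is $\frac R2\log\det(T_l(f)T_l(1/f))$. It is at most $CRl\int(1/f-1)\le ClR^3\tau_1$.

*Second step: the process.* Let $\omega=(\omega_i)$ be independent and uniform on $[0,1]$. Cutting $\mathbb Z$ after every site with $\omega_i\le1/t$ produces the *$t$-blocks*. A typical $t$-block has geometric length of mean $t$. For $t'>t$, a typical $t'$-block consists of a geometric number of independent typical $t$-blocks.

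Given $\omega$, we define the law of the $X_i$ in each block, using only the pattern of smaller blocks inside it. In an $a_1$-block they are independent and uniform on $[0,1]^p$. In an $A_m$-block, the contents of the $a_m$-blocks are independent.

Let $\Sigma=a^{-1}E\operatorname{Cov}(W_I\mid\omega)$ for a typical $a$-block $I$. Given $\omega$, the content of an $A$-block $I$ can be coupled with a standard Gaussian vector $G_I$ in such a way that, for a typical $A$-block,

$$E\big|W_I-|I|^{1/2}\Sigma^{1/2}G_I\big|^2\le A/a.\tag{3.10}$$

To see this we use Yurinskii's theorem [11, Chapter 10, Theorem 10]. A sum $W$ of independent centred vectors $w_l$ in $\mathbb R^R$ can be coupled with a Gaussian vector $W'$ of the same covariance so that

$$P(|W-W'|>3\delta)\le C\Big(R\delta^{-3}\sum E|w_l|^3\Big)^{1/2}.$$

Apply it given $\omega$, with $\delta=A^{2/5}$, and write $W'=\Sigma_I^{1/2}G_I$, where $\Sigma_I=\operatorname{Cov}(W_I\mid\omega)$. Each summand is bounded by $\sqrt R$ times the length of its block. The probability above thus has mean at most $Ca^CA^{-1/10}$, and the fourth moments of $W_I$ and $W'$ are at most $Ca^CA^2$. So $E|W_I-W'|^2\le Ca^CA^{19/20}$.

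Next, $\Sigma_I-|I|\Sigma$ is a sum of independent centred matrices, one for each $a$-block. The Powers–Størmer inequality [12] gives

$$E\|\Sigma_I^{1/2}-(|I|\Sigma)^{1/2}\|_{HS}^2\le E\|\Sigma_I-|I|\Sigma\|_{\rm trace}\le Ca^CA^{1/2}.$$

All these constants are absolute, so (3.10) holds for large $\kappa$.

In an $a_{m+1}$-block, take a fresh copy of $Z$ and independent standard Gaussian vectors $G_I'$. For its $A$-blocks $I$, set

$$G_I=|I|^{-1/2}\sum_{i\in I}Z_i+\big(1-v(|I|)/|I|\big)^{1/2}G_I'\quad\text{if }|I|\le A^2,\qquad G_I=G_I'\quad\text{otherwise}.$$

Draw the contents of these blocks independently from their conditional laws given $G_I$. Every $G_I$ is standard Gaussian, so each smaller block keeps its law. The laws are therefore consistent. They define a stationary sequence in which each $X_i$ is uniform given $\omega$.

*Third step: the size of $D_n$.* By (3.9) and $f\le1$, the covariance matrix of $(G_I)$ is at most $q_m=1+CA_m^{-2}$ times the identity. For standard Gaussian vectors with this property, Chen, Dafnis and Paouris [3, Theorem 1] give $E\prod\phi_I(G_I)\le\prod\|\phi_I(G_I)\|_{q_m}$ whenever $\phi_I\ge0$.

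We have $\prod q_m\le2$. By induction over the stages, nonnegative functions of the contents of distinct blocks of one kind, or of distinct sites, satisfy

$$E\Big[\prod\phi_I\ \Big|\ \omega\Big]\le\prod E[\phi_I^2\mid\omega]^{1/2}.\tag{3.11}$$

Taking exponentials and expanding to second order shows that the conditional variance of a sum is at most twice the sum of the conditional variances. In particular $\Sigma\le2\,\mathrm{Id}$. Within one $a_{m+1}$-block, the functions may also depend on the $G_I$. Moreover, (3.11) gives Bernstein's inequality for sums $\sum\phi(X_i)$, with modified absolute constants.

For a typical $a_{m+1}$-block $I'$, write

$$W_{I'}=\Sigma^{1/2}\sum_{i\in I'}Z_i+\sum_I\big(W_I-|I|^{1/2}\Sigma^{1/2}G_I\big)+\Sigma^{1/2}\sum_I\Big(|I|^{1/2}G_I-\sum_{i\in I}Z_i\Big).$$

By (3.9), the first term has second moment at most $CR(a_{m+1}R^{-2}+\tau_2^{-1})$. By (3.10), that of the second is at most $2a_{m+1}/a$. That of the third is at most $CRa_{m+1}A^{-3}$, by (3.9) and the geometric tail of $|I|$. Thus $E|W_{I'}|^2\le Ca_{m+1}/R$.

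Let $a_{m+1}^4\le n<a_{m+2}^4$. Split $(0,n]$ into complete $a_{m+1}$-blocks and two end pieces. The variance bound gives

$$E|W_{(0,n]}|\le C\sqrt{n/R}+C\sqrt R\,a_{m+1}\le C\sqrt{n/R}.$$

By the Cauchy–Schwarz inequality, this bounds the centred sums of $P_R1_{[0,x]}$ uniformly in $x$.

Take a dyadic grid of mesh comparable to $1/R$. By (3.8) and Bernstein's inequality, the maximum over this grid of the centred sums of the remainders has mean at most $C\sqrt{n/R}(\log R)^p$.

Now refine the grid dyadically down to a mesh of order $1/n$. The step at mesh $2^{-j}$ involves $O(2^{jp})$ sets of measure $O(2^{-j})$, and costs at most $C(\sqrt{nj2^{-j}}+j)$. On the last grid, monotonicity leaves an error $O(1)$. Altogether,

$$ED_n\le C(nR_m)^{-1/2}(\log R_m)^p,\qquad a_{m+1}^4\le n<a_{m+2}^4.\tag{3.12}$$

*Fourth step: mixing.* Let $B_m\subset B_m'\subset B_{m+1}$ be the $a_m$-, $A_m$- and $a_{m+1}$-blocks containing $0$. Fix $J$, and divide the observations into the following pieces: those in $B_J$ and, for each $m\ge J$, those in the left part of $B_m'\setminus B_m$, those in its right part, and those in $B_{m+1}\setminus B_m'$.

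Given $\omega$, the relative entropy of their joint law with respect to the product of their laws is, by the chain rule, the sum over $m\ge J$ of the mutual informations between the contents of $B_m'$ and of $B_{m+1}\setminus B_m'$. By (iii) its mean is at most $CA_J^{-2}$. By Pinsker's inequality, making the pieces conditionally independent costs at most $C/A_J$ in total variation.

After this change, only the pieces $B_{m+1}\setminus B_m'$ link the two sides of $B_J$. The two halves of such a piece are obtained, by independent randomizations, from a past and a future of $Z$. They therefore satisfy the bounds (i) and (ii). Over independent pairs, mutual informations add, while the maximal correlation is the supremum of the individual ones (Csáki and Fischer, see [2, Theorem 6.1]).

The conditional law of everything to the left of $B_J$ depends only on $(\omega_i)_{i<0}$, and that to the right only on $(\omega_i)_{i\ge0}$. These two families are independent. Since $P(B_J\subset(-n,n))\to1$, we obtain

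$$\begin{aligned}\lim_n\alpha(n)&\le C\sup_{m\ge J}\varepsilon_m+C/A_J,\\ \lim_n\beta(n)&\le C\Big(\sum_{m\ge J}\frac{R_m\log^2R_m}{\log a_m}\Big)^{1/2}+C/A_J.\end{aligned}\tag{3.13}$$

Now choose $R_m=\max(2,\lfloor m^{-4}\log a_m\rfloor)$. As $\log a_m=(6\kappa)^{m-1}\log a_1$, the terms of the series in (3.13) are $O(m^{-2})$. Letting $J\to\infty$ gives (H1a). In (3.12), $\log a_m$ is comparable to $\log n$ and $m$ to $\log\log n$, which gives (2.2). ∎

**Proof of theorem 3.** (i) Choose $x$ with $0<F(x)<1$. Put $S_n=nF_n(x)$ and $\phi_n(t)=|Ee^{itS_n}|^2$. Removing $\lceil|t|^{-1/2}\rceil$ summands and using the covariance inequality gives

$$\sup_{n,m}|\phi_{n+m}(t)-\phi_n(t)\phi_m(t)|\to0\qquad(t\to0).\tag{3.14}$$

Also, $(1-\phi_n(t))^{1/2}$ is subadditive in $t$.

Let $H$ be the closed set of $t\ge0$ with $\inf_n\phi_n(t)\ge1/2$. By (3.14), $\inf_n\phi_n(t)\to1$ as $t\to0$ in $H$. The sum of two small elements of $H$ therefore lies in $H$. If $H$ accumulated at $0$, it would contain an interval $[0,t_0]$, and $S_n-c_n$ would be tight for some constants $c_n$. Then $c_{n+m}-c_n-c_m$ would be bounded, and the ergodic theorem would give $c_n=nF(x)+O(1)$.

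By Schmidt's theorem [17], a stationary sequence with tight partial sums is a coboundary. We would have $1_{[X_1\le x]}-F(x)=g\circ T-g$, with $g$ measurable and $T$ the shift. Then $e^{2\pi ig}$ would be an eigenfunction with eigenvalue $e^{-2\pi iF(x)}\ne1$, which contradicts mixing.

So $\nu(t)=\min\{n:\phi_n(t)<1/2\}$ is finite and locally bounded for small $t>0$. Fix an integer $l\ge2$. Subadditivity gives $\phi_{\nu(lt)}(t)\le1-1/(2l^2)$, and (3.14) then gives $\nu(t)\le2l^2\nu(lt)$ for small $t$. Hence $\nu(t)=O(t^{-2-\log2/\log l})$ for every $l$.

For $u>0$ and $0<\delta<1/2$, it follows that $\nu(un^{\delta-1/2})=o(n)$. By (3.14), $\phi_n(un^{\delta-1/2})\to0$. Esseen's concentration inequality yields

$$P\big(|S_n-nF(x)|\le n^{1/2-\delta}\big)\le C\int_0^1\phi_n(un^{\delta-1/2})^{1/2}\,du\longrightarrow0.$$

As $\delta$ is arbitrary, (i) follows.

(ii) Use the construction of theorem 2. Put $K=4(6\kappa)^2$, so that $a_{m+2}^4=a_m^K$. Let $\bar\eta_m=\sup\{\eta_n:n\ge a_{m+1}^4\}$, and choose

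$$R_m=\min\big(\lfloor a_m\rfloor,\ \lceil a_m^{3K\bar\eta_m}\rceil+m\big).$$

Then $\varepsilon_m\to0$, so (H1b) holds by (3.13). Moreover $R_m\to\infty$, and $R_m^{1/3}\ge n^{\eta_n}$ for large $m$ and all $n$ in the range of (3.12). That inequality gives $ED_n=o(n^{-1/2-\eta_n})$. ∎

## REFERENCES

1. Bradley, R.C. — *On the dissipation of partial sums from a stationary strongly mixing sequence.* Stochastic Process. Appl. 54, 1994, 281–290.
2. Bradley, R.C. — *Introduction to strong mixing conditions.* Vol. 1, Kendrick Press, 2007.
3. Chen, W.-K., Dafnis, N., Paouris, G. — *Improved Hölder and reverse Hölder inequalities for Gaussian random vectors.* Adv. Math. 280, 2015, 643–689.
4. Dedecker, J., Kroll, M., Merlevède, F., Wendler, M. — *The empirical process of strongly mixing data.* arXiv:2612.26461, 2026.
5. Dedecker, J., Merlevède, F., Rio, E. — *Strong approximation of the empirical distribution function for absolutely regular sequences in $\mathbb R^d$.* Electron. J. Probab. 19, 2014.
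6. Doukhan, P., Massart, P., Rio, E. — *Invariance principles for absolutely regular empirical processes.* Ann. Inst. H. Poincaré Probab. Statist. 31, 1995, 393–427.
7. Helson, H., Szegő, G. — *A problem in prediction theory.* Ann. Mat. Pura Appl. 51, 1960, 107–138.
8. Ibragimov, I.A., Rozanov, Y.A. — *Gaussian random processes.* Springer, 1978.
9. Ibragimov, I.A., Solev, V.N. — *A condition for regularity of a Gaussian stationary process.* Soviet Math. Dokl. 10, 1969, 371–375.
10. Lieb, E.H., Loss, M. — *Analysis.* 2nd ed., Amer. Math. Soc., 2001.
11. Pollard, D. — *A user's guide to measure theoretic probability.* Cambridge Univ. Press, 2002.
12. Powers, R.T., Størmer, E. — *Free states of the canonical anticommutation relations.* Comm. Math. Phys. 16, 1970, 1–33.
13. Rahmania, N. — *On the rate of convergence in the Glivenko–Cantelli theorem.* An. Ştiinţ. Univ. "Al. I. Cuza" Iaşi, s. I a Mat. 37, f. 3, 1991.
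14. Rio, E. — *Asymptotic theory of weakly dependent random processes.* Springer, 2017.
15. Roth, K.F. — *On irregularities of distribution.* Mathematika 1, 1954, 73–79.
16. Sarda, P., Vieu, P. — *Empirical distribution function for mixing random variables. Application in nonparametric hazard estimation.* Statistics 20, 1989, 559–571.
17. Schmidt, K. — *Cocycles on ergodic transformation groups.* Macmillan of India, 1977.
18. Szarek, S.J., Voiculescu, D. — *Shannon's entropy power inequality via restricted Minkowski sums.* Lecture Notes in Math. 1745, Springer, 2000, 257–262.
19. Yu, B. — *Rates of convergence for empirical processes of stationary mixing sequences.* Ann. Probab. 22, 1994, 94–116.
20. Zähle, H. — *Marcinkiewicz–Zygmund and ordinary strong laws for empirical distribution functions and plug-in estimators.* arXiv:1301.0726, 2013.
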